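# The Exact Robustness Threshold for Local Synthesis of Collaborative Signal Temporal Logic Tasks via Assume-Guarantee Contracts

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much robustness is lost, in the worst case, when controllers for collaborative signal temporal logic (STL) tasks are synthesized from local information. Agents are fully actuated, have no input constraints, and may have unknown couplings. Tasks come from any finite library of bounded-horizon formulae with Lipschitz predicates, together with always-tasks on concave predicates. For networks of asymptotic dimension at most $d$, the loss equals a min-max value $\Delta_d$ whose definition involves no network. If a central planner with a speed limit can attain robustness $\Delta_d+\varepsilon$, then contracts computed within a radius independent of the number of agents accomplish the mission, possibly at a higher speed. Below $\Delta_d$, some missions require a radius proportional to the network diameter, even with acyclic task dependencies. We classify the shapes of non-nested always/eventually clauses that have zero loss. We also give two lossless fragments with nested operators, one containing response and the other until, whose union is not lossless.

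**Index Terms.** Multi-agent systems, signal temporal logic, assume-guarantee contracts, distributed control, fundamental limits.

## I. Introduction

Signal temporal logic [2] expresses timed requirements on continuous signals, and its robust semantics [3] measures the margin by which they hold. For a large multi-agent system, a central synthesis problem is out of reach. Assume-guarantee contracts [4] aim to replace it by subproblems whose size does not grow with the network.

Liu, Saoud and Dimarogonas [1] developed this approach for collaborative STL tasks. Their controller handles always, eventually and eventually-always formulae with concave predicates. It requires an acyclic task dependency graph and nonvanishing gradients. Its analysis treats each connected cluster of tasks as a whole, so its bounds may deteriorate as the cluster grows. A more basic question remains: for which tasks can local synthesis achieve what central synthesis achieves, and how much is lost for the others?

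We answer this question for fully actuated agents without input constraints. Overlapping groups of agents plan separately, and each agent follows a time-varying convex combination of the plans that cover it. Let $\Delta_d$ be the least robustness that must be sacrificed in passing continuously among $d+1$ plans. This procedure loses arbitrarily little more than $\Delta_d$ on $d$-dimensional networks. Our main theorem is the converse: in the worst case, no local design of any form loses less.

**Related work:** Feedback laws for concave STL fragments appear in [5], [1], and the observer-based extension [6] retains acyclic task dependencies. Task decomposition is studied in [7], [8], [9]. The planner of [10] accepts general collaborative formulae, but its convergence guarantee concerns stationary points. We know of no earlier completeness guarantee with a size-independent information radius for nested or nonconcave STL, and of no matching lower bound.

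Several of our ingredients come from other fields. Averaging overlapping local solutions was used for max-min linear programs in [11]. The closest conceptual precedent is the equivalence between gluing and connectivity of solutions for finite constraint satisfaction problems [12], [13]. Those results are qualitative, and do not give a robustness threshold or its dependence on dimension. Indistinguishability arguments on a simplex are familiar in distributed computing [14]. Fast alternation between plans is related to chattering in relaxed control [15], and our tracking law is a standard funnel controller [16], [17].

The paper makes three contributions.

- *An exact threshold.* Theorems 9 and 11 give matching bounds for every finite STL library and every dimension. The worst case is taken over network classes and over the accompanying concave always-tasks.
- *A classification.* Theorem 13 decides which shapes of non-nested clauses are lossless. The acyclicity that matters is among time windows, and none is needed among agents.
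- *Nested formulae.* Theorem 14 gives two lossless fragments, for which a polylogarithmic radius suffices on every graph. Theorem 16 shows that they cannot be merged. It also shows that an eventually-always task of the form used in [1] can cost exactly $d/(d+1)$ of its robustness range.

All proofs are collected in the Appendix.

## II. Preliminaries and Problem Formulation

**Notation:** The Euclidean norm is $|\cdot|$ and the $\ell_1$ norm is $|\cdot|_1$. For a tuple of agent states, $\|\cdot\|$ is the largest Euclidean norm of a component. For signals we also take the supremum over time. The probability simplex in $\mathbb R^{d+1}$ is $S_d$, with vertices $\mathbf e_0,\dots,\mathbf e_d$. We write $y^+=\max(y,0)$ and $\operatorname{clip}(y)=\min(y^+,1)$.

Fix a horizon $T>0$, a speed $V>0$, and a compact convex workspace $Q\subset\mathbb R^n$ of diameter $D>0$. A *plan* for $k$ agents is a $V$-Lipschitz map $[0,T]\to Q^k$.

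### A. Signal temporal logic

We identify a predicate $q\ge0$ with its function $q:\mathbb R^{nk}\to\mathbb R$, which is assumed Lipschitz. The letter $p$ is reserved for concave predicates. Formulae are built with $\neg,\wedge,\vee,G_J,F_J,U_J$, where each *window* $J\subset[0,\infty)$ is a compact interval of positive length.

Robustness is defined by $\rho^q(x,t)=q(x(t))$, with negation, minimum and maximum for $\neg,\wedge,\vee$. The operators $G_J$ and $F_J$ take the minimum and maximum over $t+J$, and
$$\rho^{\phi U_J\psi}(x,t)=\max_{t'\in t+J}\min\Big(\rho^\psi(x,t'),\ \min_{t''\in[t,t']}\rho^\phi(x,t'')\Big).$$
All formulae have horizon at most $T$, and $\rho^\phi(x):=\rho^\phi(x,0)$. If the predicates are $K$-Lipschitz, structural induction shows that $\rho^\phi(x,t)$ is $K$-Lipschitz in $x$. Along a plan, it is $KV$-Lipschitz in $t$.

### B. Multi-agent systems

As in [1], agent $i\in\{1,\dots,N\}$ obeys
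$$\dot x_i=f_i(x_i)+g_i(x_i)u_i+h_i(w_i),\qquad x_i\in\mathbb R^n,\tag{1}$$
where $w_i$ stacks the states of an arbitrary set $\mathcal N_i$ of other agents.

**Assumption 1.** The maps $f_i,g_i,h_i$ are locally Lipschitz, $g_ig_i^\top$ is positive definite everywhere, and inputs are unconstrained. The controller need not know $f_i$ or $h_i$.

### C. Tasks and interaction topologies

Agents communicate over a known undirected graph $H$. Distances between agents are measured in $H$. A *library* $\Gamma$ is a nonempty finite set of formulae.

**Definition 2 (Missions).** A *task* $c$ consists of a formula $\phi_c$, a tuple of participating agents, a level $r_c\in\mathbb R$, and an owner. Each participant is the owner or one of its neighbors. The *value* of the task is
$$\operatorname{val}_c(x)=\rho^{\phi_c}(x_c)-r_c,$$
where $x_c$ is the trajectory of the participants.

A *$(\Gamma,K)$-mission* consists of initial states in $Q$ and finitely many tasks. Each formula belongs to $\Gamma$ or has the form $G_Jp$, and all predicates are $K$-Lipschitz. The mission is *accomplished* if all values are positive. The *data* of an agent are its initial state and the tasks it owns.

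The *margin* of a set $\mathcal T$ of tasks is
$$\operatorname{mar}(\mathcal T)=\max_x\min_{c\in\mathcal T}\operatorname{val}_c(x),$$
where $x$ ranges over plans from the given initial states. The maximum exists by the Arzelà–Ascoli theorem.

**Definition 3 (Dimension [18]).** A *$(d,L,B)$-partition* divides the agents into clusters of diameter at most $B$. The clusters have colors $0,\dots,d$, and distinct clusters of the same color are more than $2L$ apart. A class of graphs has *(asymptotic) dimension at most $d$* if, for each integer $L\ge1$, there is $B$ such that all its members have $(d,L,B)$-partitions.

Rings and trees have dimension at most one, and $d$-dimensional grids have dimension $d$. Planar graphs have dimension at most two [19].

### D. Problem statement

**Problem 4.** Given $\Gamma$, $V$ and $d\ge1$, find the infimum of the numbers $\delta>0$ with the following property. For every $K$ and every class of dimension at most $d$, there is a radius $R$ such that all $(\Gamma,K)$-missions of margin at least $\delta$ can be accomplished with each agent using only data within distance $R$.

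## III. Mixing Rules and Compositional Reasoning

**Definition 5 (Mixing rules).** A *mixing rule* of order $d$ is a continuous map $\Lambda:S_d\times[0,T]\to S_d$ such that $\Lambda_j(s,t)=0$ whenever $s_j=0$. For a tuple $\mathbf x=(x^0,\dots,x^d)$ of plans with a common initial value, put
$$\Lambda_s[\mathbf x](t)=\sum_{j=0}^d\Lambda_j(s,t)\,x^j(t).$$
Define
$$\operatorname{loss}(\Lambda)=\sup_{\phi\in\Gamma,\ s\in S_d,\ \mathbf x}\Big(\min_j\rho^\phi(x^j)-\rho^\phi(\Lambda_s[\mathbf x])\Big),\qquad \Delta_d=\inf_\Lambda\operatorname{loss}(\Lambda).\tag{2}$$
The library is *lossless* if $\Delta_d=0$ for all $d$ and $V$.

The parameter $s$ will describe the position of an agent relative to nearby clusters. Problem (2) itself involves only the participants of one formula at a time. Taking equal plans shows $\Delta_d\ge0$. Restricting a rule to a face shows $\Delta_d\le\Delta_{d+1}$.

A rule is *$\ell$-Lipschitz* if $|\Lambda(s,t)-\Lambda(s',t')|_1\le\ell(|s-s'|_1+|t-t'|)$.

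**Lemma 6.** The infimum in (2) is unchanged if only Lipschitz rules are allowed.

Given a $(d,L,B)$-partition and a rule $\Lambda$, references are constructed in three steps.

1. For each cluster $C$, let $\mathcal T_C$ be the tasks owned within distance $L$ of $C$. Using only the data within distance $L+1$ of $C$, select a plan $x^C$ for those agents that attains $\operatorname{mar}(\mathcal T_C)$. If $\mathcal T_C$ is empty, use the constant plan.
2. Let $I_j$ be the union of the clusters of color $j$. Put $\nu_j(i)=(1-\operatorname{dist}(i,I_j)/L)^+$ and $s(i)=\nu(i)/|\nu(i)|_1$.
3. If $\nu_j(i)>0$, let $C_j(i)$ be the unique cluster of color $j$ within distance $L-1$ of $i$. Set
$$z_i(t)=\sum_{j:\ \nu_j(i)>0}\Lambda_j(s(i),t)\,x_i^{C_j(i)}(t).\tag{3}$$

Let $\mathcal T_R(c)$ denote the tasks owned within distance $R$ of the owner of $c$.

**Proposition 7.** Let $\Lambda$ be $\ell$-Lipschitz and let $R=2L+B$. Then $z_i$ depends only on $H$, its partition, and the data within distance $R$ of $i$. It starts at $x_i(0)$, stays in $Q$, and has speed at most $\bar V=V+D\ell$. Every task of a $(\Gamma,K)$-mission satisfies
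$$\operatorname{val}_c(z)\ge\operatorname{mar}(\mathcal T_R(c))-\operatorname{loss}(\Lambda)-\frac{2(d+1)KD\ell}{L}.\tag{4}$$

## IV. Distributed Controller Design

### A. Local controller design

Fix $\eta>0$. The contract of agent $i$ assumes $|x_j(t)-z_j(t)|<\eta$ for $j\in\mathcal N_i$, and guarantees $|x_i(t)-z_i(t)|<\eta$. With $\tilde x_i=x_i-z_i$, the agent applies
$$u_i=-\frac{g_i(x_i)^\top\tilde x_i}{\eta^2-|\tilde x_i|^2}.\tag{5}$$
For states within distance $\eta$ of $Q$, choose constants such that $|f_i+h_i|\le\bar f_i$, $|g_i|\le\bar g_i$ in operator norm, and $g_ig_i^\top\succeq\underline g_iI$ with $\underline g_i>0$.

**Proposition 8.** Under Assumption 1, the closed loop (1), (5) has a unique solution on $[0,T]$. All guarantees hold, and $|u_i|\le\bar g_i(\bar f_i+\bar V)/\underline g_i$.

### B. Global task satisfaction

**Theorem 9 (Sufficiency).** Suppose Assumption 1 holds. Fix $\Gamma$, $K$, $\varepsilon>0$, and a class of graphs of dimension at most $d$. There are constants $R,\bar V,\eta$ with the following property. For every $(\Gamma,K)$-mission on a graph of the class, the references (3) can be chosen to use only data within distance $R$ and to have speed at most $\bar V$, and the closed loop satisfies
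$$\operatorname{val}_c(x)>\operatorname{mar}(\mathcal T_R(c))-\Delta_d-\varepsilon\qquad\text{for every task }c.\tag{6}$$
In particular, every mission of margin at least $\Delta_d+\varepsilon$ is accomplished.

Task dependencies and dynamical couplings may both contain cycles. Since (6) involves only a local margin, an infeasible group of tasks does not affect the guarantee for distant ones. If the degree and the number of tasks per agent are bounded, the planning problems have size independent of $N$. The input bounds are also independent of $N$ whenever $\bar f_i,\bar g_i,\underline g_i$ are.

### C. Optimality among all local designs

A *design* on $H$ is any assignment of continuous trajectories to missions.

**Definition 10.** A design is *$(R,\tau)$-local* if, whenever two missions have the same data within distance $R$ of agent $i$, the two trajectories of $i$ differ by at most $\tau$.

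**Theorem 11 (Necessity).** Let $d\ge1$ and $0<\delta<\Delta_d$. There are $K,\tau>0$ and graphs $H_M$, $M\ge1$, with the following properties.

1. The class $\{H_M\}$ has bounded degree and dimension at most $d$. The graph $H_M$ has $\Theta(M^d)$ agents and diameter $\Theta(M)$.
2. Each $H_M$ carries $d+1$ specified $(\Gamma,K)$-missions with margin at least $\delta$ and acyclic task dependencies.
3. If $R+1<M/(d+1)$, every $(R,\tau)$-local design fails to accomplish one of these missions.

The theorem places no restriction on speed, memory, computation or message size. It applies already to uncoupled integrators. Together with Theorem 9, it shows that the answer to Problem 4 is $\Delta_d$.

**Remark 12 (Online communication).** For uncoupled agents, a delay $\theta$ per link makes any protocol started at time zero $(\lfloor T/\theta\rfloor,0)$-local.

Delay-free feedback with bounded gain is covered too. Suppose the combined plant and controller state satisfies $\dot\xi_i=\Phi_i(t,\xi_i,(\xi_j)_{j\sim i})$ and $|\xi_i|\le W$. Suppose $\Phi_i$ is $\kappa$-Lipschitz in the states, and that $\Phi_i$ and $\xi_i(0)$ use only data within distance $R_0$. Consider two missions that agree within distance $R_0+r$ of $i$. Let $E_m$ be the largest difference between their states within distance $m$ of $i$. Then $E_m(t)\le\kappa\int_0^tE_{m+1}$ for $m<r$, so $E_0\le2W(\kappa T)^r/r!$. For fixed $R_0$ and $W$, accomplishing the missions of Theorem 11 therefore requires $\kappa=\Omega(N^{1/d})$.

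## V. Lossless Fragments of STL

### A. Non-nested formulae

A *clause* is a disjunction of literals $G_Jp$ and $F_Jq$ with windows in $(0,T]$. Here $p$ is concave and $q$ is arbitrary. Every positive Boolean combination of such literals is a conjunction of clauses. The *shape* of a clause records its operators and windows, but not its predicates.

Consider finitely many shapes, each with at most one always-literal. Their *window graph* has an arc $c\to c'$ if an eventually-window of $c$ overlaps the always-window of $c'$ in an interval of positive length. Loops count as cycles.

**Theorem 13.** Consider any finite set of shapes.

1. If no shape has two always-literals and the window graph is acyclic, then every library of clauses with these shapes is lossless.
2. Otherwise, there are a speed $V$ and a library of clauses with these shapes such that $\Delta_d\ge1/2$ for all $d\ge1$. Its predicates are affine and involve two agents.

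### B. Nested formulae

Define *guarded* formulae $\beta$ by
$$\alpha::=q\mid\beta\mid\alpha\wedge\alpha\mid\alpha\vee\alpha,\qquad\beta::=F_J\alpha\mid G_J\beta\mid\beta\wedge\beta\mid\beta\vee\beta.$$
They include reachability, recurrence and sequencing with arbitrary nonconcave predicates. Consider the fragments
$$\text{response:}\quad\beta\mid G_Jp\mid G_J(p\vee\beta),\qquad\qquad\text{until:}\quad\beta\mid G_Jp\mid p\,U_Jq.$$

**Theorem 14.** Every library contained in the response fragment is lossless. So is every library contained in the until fragment.

The times at which eventualities are met need not be agreed across the network. The mixing rules in the proof are explicit, which gives a result with no assumption on the graph.

**Corollary 15.** Suppose Assumption 1 holds. Fix $K$, $V$, and a library as in Theorem 13(1) or Theorem 14. On every graph with $N\ge2$ agents and for $0<\varepsilon\le1$, inequality (6) can be achieved with $\Delta_d$ replaced by zero and
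$$R=O(\varepsilon^{-2}\log^3N),\qquad\bar V=O(\varepsilon^{-1}\log N).$$

**Theorem 16.** Let $d\ge1$.

1. *(Avoidance.)* Suppose $q$ is not quasiconcave on $Q^k$, $a>0$ and $V\ge D/a$. Then $\Gamma=\{G_{[a,b]}q\}$ has $\Delta_d>0$.
2. *(Response with until.)* Let $Q=[0,1]$, $V=1$ and $T=8$. Then $\Delta_d\ge1/2$ for
$$\Gamma=\big\{G_{[1,3]}\big((-x_1)\vee F_{[0,5]}(x_2-1)\big),\ \ (-x_1)\,U_{[0,8]}(x_2-1)\big\}.$$
3. *(Eventually-always.)* Let $Q=[0,1]$, $V=1$ and $T=4d+3$. Then $\Gamma=\{F_{[1,4d+1]}G_{[0,2]}\,x_1\}$ has $\Delta_d=d/(d+1)$.

Part 3 does not contradict [1], where each agent has one task satisfying a gradient condition and gains are not bounded uniformly in $N$.

## VI. Case Study

The following examples are analytical.

### A. Room temperature regulation

Consider a ring of $N\ge4L$ rooms with unconstrained heating and cooling. Cut it into an even number of arcs of length between $2L$ and $4L$, colored alternately. Proposition 7 applies with $R=6L$, whatever the value of $N$.

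Let the rooms have comfort bands, limits on neighboring temperature differences, and load-shifting rules
$$G_{[1,2]}(0.7-x_i)\ \vee\ F_{[3,4]}(0.3-x_{i+1}).$$
Thus a room may be warm in the morning only if its neighbor cools down in the afternoon. The window graph has no arc, so every fixed positive margin can be handled with a fixed radius.

Now add a precooling rule in which the two windows are exchanged. Each shape is lossless alone, but together they form a cycle. By Theorems 13 and 11, some choice of affine predicates then requires communication across a fixed fraction of a chain-like network.

### B. Mobile robot control

Let omnidirectional robots communicate over a planar graph. Suppose they have proximity tasks $G_J(1-|x_i-x_j|)$, patrol tasks $G_JF_{J'}(q_1\wedge F_{J''}q_2)$, and escort tasks $(1-|x_i-x_j|)\,U_Jq_3$. The goal regions may be nonconvex or disconnected. This library lies in the until fragment, so Theorem 9 applies with $\Delta_2=0$. Collision avoidance falls under Theorem 16(1), so adding it destroys losslessness.

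## VII. Conclusions

For fully actuated agents without input constraints, the worst-case cost of local STL synthesis on $d$-dimensional networks is the min-max value (2). Above this margin a constant radius suffices. Below it, a radius proportional to the diameter can be necessary.

The design requires offline planning within clusters, and its references can be faster than the plans they replace. Particular networks and missions may be easier than the worst case. Prescribed input bounds, underactuation, and a syntactic classification of all nested formulae remain open.

## Appendix

### A. Supplementary facts on the simplex

For $\lambda,\mu\in S_d$ and $\xi^j\in Q^k$, subtracting $\xi^0$ from every point gives
$$\Big\|\sum_j(\lambda_j-\mu_j)\xi^j\Big\|\le D|\lambda-\mu|_1.\tag{7}$$

Let $A_M$ be the set of nonnegative integer vectors $a=(a_0,\dots,a_d)$ with sum $M$. Call them *sites*, and call two sites *adjacent* if $|a-a'|_\infty=1$. For $s\in S_d$, let $\chi_a(s)$ be proportional to $(1-|Ms-a|_\infty)^+$, normalized to sum to one.

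The normalizer is positive, since the noninteger coordinates of $Ms$ can be rounded up or down while preserving the sum. Hence $\chi$ is a Lipschitz partition of unity. It has two further properties:

- (I1) If $\chi_a(s)>0$ and $s_j=0$, then $a_j=0$.
- (I2) Any two distinct sites with positive weight at $s$ are adjacent.

### B. Proofs for Sections III and IV

**Proof of Lemma 6.** Let $\lambda^a$ be the piecewise linear interpolant of $\Lambda(a/M,\cdot)$ on a time grid. By (I1), $\sum_a\chi_a(s)\lambda^a(t)$ is a Lipschitz mixing rule. It converges uniformly to $\Lambda$ as $M\to\infty$ and the grid is refined. By (7), the losses converge too. ∎

**Proof of Proposition 7.** The data used by agent $i$ lie within distance $(L-1)+B+(L+1)=R$. The initial value and the inclusion in $Q$ follow from convexity. The speed bound follows from (7).

Let task $c$ have owner $o$. For each color $j$, at most one cluster $C_j$ lies within distance $L$ of $o$. If it exists, let $x^j$ be the restriction of $x^{C_j}$ to the participants of $c$. Since $c\in\mathcal T_{C_j}\subseteq\mathcal T_R(c)$,
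$$\rho^{\phi_c}(x^j)-r_c\ge\operatorname{mar}(\mathcal T_R(c)).$$
At least one such cluster exists. For the other colors, let $x^j$ be a copy of a plan already defined.

Every cluster used in (3) by a participant $i$ is within distance $L$ of $o$. Hence $z_i$ is the $i$th component of $\Lambda_{s(i)}[\mathbf x]$. Also $|\nu(o)|_1\ge1$ and $|\nu(i)-\nu(o)|_1\le(d+1)/L$, so $|s(i)-s(o)|_1\le2(d+1)/L$. By (7),
$$\|z_c-\Lambda_{s(o)}[\mathbf x]\|\le2(d+1)D\ell/L.$$
The mixture $\Lambda_{s(o)}[\mathbf x]$ loses at most $\operatorname{loss}(\Lambda)$ if $\phi_c\in\Gamma$. It loses nothing if $\phi_c=G_Jp$, by concavity. This proves (4). ∎

**Proof of Proposition 8.** Consider the unique maximal solution in the open region where all $|\tilde x_i|<\eta$. Along it, every assumption of every contract holds. Put $\sigma(y)=y/(\eta^2-y^2)$. For almost every $t$,
$$\tfrac12\tfrac{d}{dt}|\tilde x_i|^2\le|\tilde x_i|\big(\bar f_i+\bar V-\underline g_i\,\sigma(|\tilde x_i|)\big).$$
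Since $\tilde x_i(0)=0$ and $\sigma$ is increasing, $\sigma(|\tilde x_i|)\le(\bar f_i+\bar V)/\underline g_i$ throughout. The solution thus stays in a compact part of the region and extends to $T$. The input bound follows from (5). ∎

**Proof of Theorem 9.** Choose an $\ell$-Lipschitz rule with loss below $\Delta_d+\varepsilon/3$. Take an integer $L\ge6(d+1)KD\ell/\varepsilon$, the corresponding $B$ from Definition 3, and $\eta=\varepsilon/(3K)$. Tracking changes each value by at most $K\eta$. Now combine Propositions 7 and 8. ∎

**Proof of Theorem 11.** We build a network on which any successful local design must produce a mixing rule.

Let $K_0$ be a Lipschitz constant of the predicates in $\Gamma$. Fix a small $\eta>0$. Constants in $O(\eta)$ will depend only on $d,D,K_0$. Choose a grid $t_l=l\theta$ of $[0,T]$ with $V\theta\le\eta$ and $\theta<T$.

*Step 1: the network.* For each $\phi\in\Gamma$, the tuples $\mathbf x$ in (2) form a compact set. Choose a finite $\eta$-net of it, and call the resulting pairs $(\phi,\mathbf x)$ *tests*. Choose $o,o+v\in Q$ with $0<|v|\le V\theta$.

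Place the following agents at every site $a\in A_M$.

- There are $d+1$ *weight agents*, starting at $o$. If the $j$th is at $\xi$, put $\omega_j^a=\langle\xi-o,v\rangle/|v|^2$.
- For each test $(\phi,\mathbf x)$ there is a separate tuple of *test agents*. Their joint state is denoted by $y$ and starts at $x^0(0)$.

Join two agents if their sites are equal or adjacent. The number of agents per site does not depend on $M$. The distance between agents at distinct sites lies between $|a-a'|_\infty$ and $|a-a'|_1$. The sites lie in an affine copy of $\mathbb R^d$, which has asymptotic dimension $d$ [18]. This proves property 1.

*Step 2: the missions.* For a convex Lipschitz function $\psi$, encode the constraint "$\psi\le0$ on $J$" by the formula $G_J\big(\delta(1-\psi/\eta)\big)$ with level zero. If the constraint holds, the value is at least $\delta$. If the value is positive, then $\psi<\eta$ on $J$.

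Impose the following at every site $a$.

- (C1) $\operatorname{dist}_{\ell_1}(\omega^a,S_d)\le0$ on $[\theta,T]$.
- (C2) $|\omega^a-\omega^{a'}|_1\le0$ on $[\theta,T]$, for each adjacent site $a'$.
- (C3) For each test, on each interval $[t_l,t_{l+1}]$,
$$\Big\|y-x^0(t_l)-\sum_j\omega^a_j\big(x^j(t_l)-x^0(t_l)\big)\Big\|-\eta\le0.$$
- (C4) For each test, the task $\phi$ on $y$ with level $\min_j\rho^\phi(x^j)-\delta$.

For each $j$, let (B$_j$) be the constraints $\omega^a_j\le0$ on $[\theta,T]$ at all sites with $a_j=0$. Mission $\mathcal M_j$ consists of (C1)–(C4) and all (B$_{j'}$) with $j'\ne j$.

These predicates have a common Lipschitz constant $K$ independent of $M$. Give each task to its participant of largest index. Dependencies then point from larger to smaller indices, so they are acyclic.

To solve $\mathcal M_j$, move the $j$th weight agent of every site to $o+v$ by time $\theta$ and keep it there. Leave the other weight agents at $o$, and let each test tuple follow its plan $x^j$. Then $\omega^a=\mathbf e_j$ on $[\theta,T]$. Constraint (C3) holds because $V\theta\le\eta$; on the first interval the sum in it vanishes. Thus $\mathcal M_j$ has margin at least $\delta$, which proves property 2.

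*Step 3: patching the outputs.* Put $\tau=\eta|v|$. Suppose an $(R,\tau)$-local design with $R+1<M/(d+1)$ accomplishes every $\mathcal M_j$.

For each site $a$, let $j(a)$ index a largest coordinate, so that $a_{j(a)}>R+1$. Assign to the agents at $a$ their trajectories in $\mathcal M_{j(a)}$. These trajectories give (C4) a positive value. Up to $\eta$, they satisfy (C1), (C3), and every boundary constraint at $a$, since $a_j=0$ implies $j\ne j(a)$.

Let $a'$ be adjacent to $a$. Both $a'_{j(a)}$ and $a'_{j(a')}$ exceed $R$. Therefore $\mathcal M_{j(a)}$ and $\mathcal M_{j(a')}$ have the same data within distance $R$ of the agents at $a'$. Each weight at $a'$ differs by at most $\eta$ between these missions. By (C2) in $\mathcal M_{j(a)}$, the assigned trajectories satisfy
$$|\omega^a-\omega^{a'}|_1\le(d+2)\eta\quad\text{on }[\theta,T].$$

*Step 4: extracting a rule.* Let $S^a=\{\mu\in S_d:\mu_j=0\text{ whenever }a_j=0\}$. For $t\ge\theta$, (C1) gives $\mu\in S_d$ within $\eta$ of $\omega^a(t)$. The boundary constraints give $\mu_j<2\eta$ whenever $a_j=0$. Hence $\omega^a(t)$ is within $O(\eta)$ of $S^a$.

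Let $\lambda^a(t)$ be its Euclidean projection onto $S^a$, and put $\lambda^a(t)=\lambda^a(\theta)$ for $t<\theta$. These signals are continuous, and they differ by $O(\eta)$ at adjacent sites.

For every test, (C3) and the estimate behind (7) give $\|y-\sum_j\lambda^a_jx^j\|=O(\eta)$. This includes $[0,\theta]$, where both signals are within $2\eta$ of the common initial value. By (C4),
$$\rho^\phi\Big(\sum_j\lambda^a_jx^j\Big)\ge\min_j\rho^\phi(x^j)-\delta-O(\eta).$$
Since the tests form an $\eta$-net, the same estimate holds for all tuples in (2).

Finally, set $\Lambda(s,t)=\sum_a\chi_a(s)\lambda^a(t)$. By (I1), this is a mixing rule. By (I2), $\Lambda(s,\cdot)$ is within $O(\eta)$ of $\lambda^a$ for any $a$ with $\chi_a(s)>0$. Hence $\operatorname{loss}(\Lambda)\le\delta+O(\eta)$. If $\eta$ was chosen small enough, this is less than $\Delta_d$, a contradiction. ∎

### C. Proofs for Section V

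**A family of mixing rules.** Let $K$ bound the Lipschitz constants of the predicates. Let $0<\theta\le1$ be at most one third of the shortest window length in $\Gamma$. Split each period of length $\theta$ into $d+1$ equal slots. Let $\zeta_j$ be the periodic function that is a symmetric tent of height one on slot $j$ and zero elsewhere.

Given a Lipschitz *priority* function $\pi:[0,T]\to[0,P]$, put
$$\gamma_j(s,t)=\operatorname{clip}\big((P+1)\operatorname{clip}(2(d+1)s_j)-\pi(t)\big).$$
Let $b(s)\in S_d$ have coordinates proportional to $\operatorname{clip}(2(d+1)s_j-1)$. At least one of these numbers equals one. Define
$$\Lambda(s,t)=\Big(1-\sum_j\gamma_j(s,t)\zeta_j(t)\Big)b(s)+\sum_j\gamma_j(s,t)\zeta_j(t)\,\mathbf e_j.\tag{8}$$
At most one $\zeta_j$ is nonzero at a time, and $s_j=0$ implies $\gamma_j=b_j=0$. So (8) is a mixing rule. In each use below, $P$ and the Lipschitz constant of $\pi$ are $O(1/\theta)$. The rule is then $O((d+1)/\theta)$-Lipschitz, with a constant independent of $d$.

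Fix $s$, and say that $j$ is *sampled* at $t$ if $\Lambda(s,t)=\mathbf e_j$. If $b_j(s)>0$, then $\gamma_j(s,\cdot)\equiv1$. Consequently $\Lambda_j(s,t)>0$ always implies $\gamma_j(s,t)>0$. We obtain:

- (P1) Some index $j_0$ is sampled in every closed interval of length $\theta$.
- (P2) If $\Lambda_j(s,t)>0$, then $j$ is sampled in every closed interval of length $\theta$ on which $\pi\le\pi(t)-1$.

Write $z=\Lambda_s[\mathbf x]$. Concavity gives a third fact:

- (P3) For each $p$ and $t$, some $j$ with $\Lambda_j(s,t)>0$ satisfies $p(z(t))\ge p(x^j(t))$.

**Lemma 17.** Suppose $j$ is sampled in every closed interval of length $2\theta$ in $[t_0,T]$. Let $\beta$ be guarded, with eventually-operators nested to depth at most $m$. Then, for all $t\ge t_0$ at which $\beta$ can be evaluated,
$$\rho^\beta(z,t)\ge\rho^\beta(x^j,t)-2mKV\theta.$$

*Proof.* We prove this together with the same inequality for formulae $\alpha$ at times $t\ge t_0$ where $j$ is sampled. For predicates the latter is an equality. The operators $\wedge,\vee,G_J$ preserve the inequalities in the forms allowed by the grammar.

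For $F_J\alpha$, let $t^*\in t+J$ maximize $\rho^\alpha(x^j,\cdot)$. There is a sampling time $t'\in t+J$ within $2\theta$ of $t^*$. Apply the induction hypothesis at $t'$. Moving from $t^*$ to $t'$ costs at most $2KV\theta$. ∎

By (P1), guarded formulae therefore lose $O(\theta)$ under (8), for any priority function. By (P3), formulae $G_Jp$ lose nothing.

**Proof of Theorem 14.** For the response fragment, take $\pi(t)=(T-t)/\theta$. Consider $G_J(p\vee\beta)$ and a time $t\in J$, and choose $j$ by (P3). By (P2), Lemma 17 applies to $j$ with $t_0=t$. Hence
$$\rho^{p\vee\beta}(z,t)\ge\rho^{p\vee\beta}(x^j,t)-2mKV\theta.$$
Minimizing over $t$ shows that the loss is $O(\theta)$.

For the until fragment, take $\pi(t)=t/\theta$. Let $r=\min_j\rho^{pU_Jq}(x^j)$. Choose $t_j\in J$ such that $q(x^j(t_j))\ge r$ and $p(x^j)\ge r$ on $[0,t_j]$.

Call $j$ *visible* if it is sampled at some $t'_j\in J$ with $|t'_j-t_j|\le\theta$. The index $j_0$ is visible. Fix one such time for each visible index, and let $t'$ be the earliest. Then $q(z(t'))\ge r-KV\theta$.

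Suppose $t\le t'$ and $\Lambda_j(s,t)>0$. If $t>t_j+2\theta$, then (P2) applies to an interval of length $\theta$ in $J$ containing $t_j$. Thus $j$ is visible, and $t\le t'_j\le t_j+\theta$, a contradiction. Hence $t\le t_j+2\theta$, so $p(x^j(t))\ge r-2KV\theta$. By (P3), $p(z)\ge r-2KV\theta$ on $[0,t']$. The loss is again $O(\theta)$.

Letting $\theta\to0$ proves both claims. ∎

For the lower bounds with $d=1$, write $\lambda(s,t)=\Lambda_1((1-s,s),t)$ for $s\in[0,1]$. This function is continuous, with $\lambda(0,\cdot)=0$ and $\lambda(1,\cdot)=1$. Lower bounds on $\Delta_1$ extend to all $\Delta_d$ by monotonicity.

**Proof of Theorem 13.** *Part 1.* Clauses without an always-literal are guarded. Number the other shapes $c=1,2,\dots$ so that every arc $c\to c'$ between them has $c'<c$. Let $J_c$ be the always-window of $c$. Put
$$\pi(t)=\max_c\ c\cdot\operatorname{clip}\big(1-\operatorname{dist}(t,J_c)/\theta\big),$$
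or $\pi=0$ if there are no such shapes. Then $\pi\ge c$ on $J_c$.

Let $J'$ be an eventually-window of $c$. Its interior misses $J_{c'}$ for all $c'\ge c$. So $\pi\le c-1$ on $J'$, except within $\theta$ of its endpoints.

For a clause of shape $c$, let $t\in J_c$ minimize $p(z(t))$, and choose $j$ by (P3). The always-literal is at least as robust on $z$ as on $x^j$. By (P2), every point of $J'$ is within $2\theta$ of a time in $J'$ at which $j$ is sampled. Each eventually-literal therefore loses at most $2KV\theta$ relative to $x^j$. Let $\theta\to0$.

*Part 2.* Take a segment in $Q$ and an affine coordinate ranging from zero to one along it. Let $\xi_1,\xi_2$ be the coordinates of two agents. All plans below stay on the segment and start at zero. Let $\varrho$ be a ramp that reaches one before every window begins. Take $V$ large enough for the finitely many plans used.

Suppose a shape has two always-windows. Pick a time $t_1$ in the first and $t_2$ in the second. Use predicates $\xi_1$ and $\xi_2$ there, and the zero predicate elsewhere. The plans $(\varrho,0)$ and $(0,\varrho)$ both have robustness one. Choose $s$ with $\lambda(s,t_1)+\lambda(s,t_2)=1$. Mixing the plans in one order gives robustness at most $\lambda(s,t_2)$. The other order gives at most $\lambda(s,t_1)$. One of these numbers is at most $1/2$.

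Otherwise, the window graph has a cycle. For each arc of the cycle, choose a closed interval of positive length in the corresponding overlap. Use $-\xi_1$ in always-literals and $\xi_2-1$ in eventually-literals. Choose $s$ so that the maximum of $\lambda(s,\cdot)$ over the chosen intervals is $1/2$. It is attained on the interval of an arc entering some shape $c$.

Let $x^0=(0,0)$ and $x^1=(\varrho,\zeta)$, where $\zeta$ is a tent of height one on the interval of the cycle's arc leaving $c$. Both plans have robustness zero for clause $c$. On their mixture, every literal of $c$ has robustness at most $-1/2$. ∎

**Proof of Corollary 15.** Every $N$-vertex graph can be partitioned into clusters of diameter $O(\log N)$, using $O(\log N)$ colors, so that distinct clusters of the same color are nonadjacent [20]. Apply this to the graph that joins agents at distance at most $2L$. It gives a $(d,L,B)$-partition of $H$ with $d=O(\log N)$ and $B=O(L\log N)$.

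The losses of (8) proved above are $O(\theta)$ uniformly in $d$. Take $\theta$ to be a small constant multiple of $\varepsilon$, so that $\ell=O(\varepsilon^{-1}\log N)$. Then $L=O(\varepsilon^{-2}\log^2N)$ suffices in (4). Propositions 7 and 8 complete the proof. ∎

**Proof of Theorem 16.** *Part 1.* Choose $\xi,\xi'\in Q^k$ and $\mu\in(0,1)$ with $q((1-\mu)\xi+\mu\xi')<\min(q(\xi),q(\xi'))$. Let $x^0\equiv\xi$. Let $x^1$ move from $\xi$ to $\xi'$ by time $a$ and stay there. Every rule has some $s$ with $\lambda(s,a)=\mu$, so its loss is at least this fixed gap.

*Part 2.* Choose $s$ so that the maximum of $\lambda(s,\cdot)$ on $[1,3]\cup[4,6]$ is $1/2$. Let $\zeta_J$ be the symmetric tent of height one on $J$.

If the maximum is attained in $[1,3]$, take $x^0=(0,0)$ and $x^1=(\operatorname{clip}(t),\zeta_{[4,6]})$. Both have robustness zero for the response formula. Their mixture has robustness at most $-1/2$.

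Otherwise take $x^0=(0,\operatorname{clip}(t-6))$ and $x^1=(\operatorname{clip}(t-3),\zeta_{[1,3]})$. Both have robustness zero for the until formula. In the mixture, the second coordinate is at most $1/2$ on $[0,6]$, and the first equals $1/2$ at some time in $[4,6]$. The robustness is again at most $-1/2$.

*Part 3.* For $\Lambda(s,t)=s$, a largest coordinate $s_j$ gives $z\ge x^j/(d+1)$. Robustness lies in $[0,1]$, so the loss is at most $d/(d+1)$.

For the lower bound, fix any rule $\Lambda$. For $l=0,\dots,d$, let $y^l$ be the trapezoid that equals one on $[4l+1,4l+3]$ and vanishes outside $[4l,4l+4]$. Put $t_l=4l+2$. Each $y^l$ has robustness one. Every interval of length two contains an even integer. Hence, for a permutation $\sigma$ and $x^j=y^{\sigma(j)}$, the mixture has robustness at most $\max_j\Lambda_j(s,t_{\sigma(j)})$.

We find $s$ and $\sigma$ by adapting Gale's argument [21]. Fix $\kappa>1/(d+1)$ and define
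$$m_{jl}(s)=\frac{(\kappa-\Lambda_j(s,t_l))^+}{\sum_{j'}(\kappa-\Lambda_{j'}(s,t_l))^+},\qquad m_j(s)=\sum_lm_{jl}(s).$$
The denominators are positive, each column sums to one, and $\sum_jm_j=d+1$. If $s_j=0$, then $m_j$ is a largest row sum.

Apply Brouwer's theorem to the map that sends $s$ to the normalization of $(s_j+(m_j(s)-1)^+)_j$. At a fixed point, $(m_j-1)^+=\vartheta s_j$ for all $j$ and some $\vartheta\ge0$. If $\vartheta>0$, then $m_j>1$ on the support of $s$. By maximality, this also holds off the support, which contradicts $\sum_jm_j=d+1$.

Thus $\vartheta=0$, and $(m_{jl})$ is doubly stochastic. By Birkhoff's theorem, some permutation has $m_{j\sigma(j)}>0$ for all $j$. Then $\Lambda_j(s,t_{\sigma(j)})<\kappa$ for all $j$, so the loss exceeds $1-\kappa$. Let $\kappa\downarrow1/(d+1)$. ∎
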